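# Critical-Point Equations and Powered Objectives in Linear Programming Relaxations on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** The degree-$q$ sum-of-squares (SoS) relaxation approximates the maximum modulus of a degree-$d$ form $P$ on $\mathbb S^{n-1}$ within $O_d((n/q)^{d/2-1})$. For even $d$, Ghosh showed that a moment LP with instance-independent constraints needs $\exp(\Omega(n))$ inequalities to do the same. We ask what changes when the LP also contains the linear equations saying that a maximizer is a critical point.

Let the moment degree $q$ be even and let the objective be $P^r$, with $dr\le q\le n$. With these equations, a fixed list of $n^{O(q)}$ squares of binomials gives integrality gap
$$O_d\big((n/r)^{d/2-1}\,n^{1/(2r)}\big)$$
on every form. For $q=dr\ge\log n$ this is the SoS guarantee above.

For $d\ge3$ and every prescribed list of $n^{O(q)}$ valid inequalities of degree at most $q$, we prove a worst-case lower bound that matches up to a factor $2^{O(q/r)}(\log n)^d$. The upper bound is therefore optimal up to logarithms when $q=dr$ and when $q$ is fixed. In the latter case the exponent of $n$ depends on the power $r$ and not on the moment degree, and for $r=1$ the equations do not improve it. When $q\le n^{1/4}/\log n$, the lower bound holds with high probability for a random spherical harmonic.

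## 1 Introduction

Let $P$ be a real form of degree $d$ in $n$ variables. We study the upper bounds on
$$\|P\|_\infty=\max_{x\in\mathbb S^{n-1}}|P(x)|$$
that linear programming can certify. Ghosh [Gho26] considered moment LPs in which $P$ enters only through the objective, which is a power $P^r$. At polynomial size these lose a factor of about $\sqrt n$ against the known SoS guarantee. Some restriction on the use of $P$ is necessary, since an arbitrary $P$-dependent inequality could encode the answer.

One family of $P$-dependent constraints can be written down without solving anything. At a maximizer, $\nabla P(x)$ is parallel to $x$, and this gives linear equations in the moments. *How much of the lost square root do these equations recover?* We have not found this question in the literature. For $d\ge3$ and fixed moment degree, the answer is that the loss $\sqrt n$ is replaced by its $r$th root, up to logarithms.

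### 1.1 Relaxations on the sphere and optimality conditions

**Worst-case approximation.** The polynomial-time factor $O_d(n^{d/2-1})$ is due to He, Li and Zhang [HLZ10], and So [So11] improved it by logarithmic factors. Bhattiprolu, Ghosh, Guruswami, Lee and Tulsiani [BGGLT17] applied degree-$q$ SoS to $P^{q/d}$, for $2d\mid q$ and $q\le n$. They proved that the $(q/d)$th root of its value satisfies
$$\operatorname{PowSoS}_q(P)\le C_d\,(n/q)^{d/2-1}\|P\|_\infty. \tag{1}$$
Jeronimo, Wu and Xu [JWX26] recently gave a shorter proof of this tradeoff. We know of no better published guarantee for general $d$.

**Prescribed linear inequalities.** For even $d$ and the same objective, [Gho26, Theorem 1.3] shows that any $M$ prescribed inequalities leave a gap
$$\Omega_d\Big((n/q)^{d/2-1}\sqrt{n/\log(2M)}\Big) \tag{2}$$
on most spherical harmonics. That paper also shows this to be sharp for fixed $q$ and $C_{d,q}\log n\le\log M\le n$. It is the work closest to ours. We use its model and its strategy of perturbing a feasible functional in a direction that no prescribed inequality detects. Its witness is a perturbation of the uniform measure and is not designed to satisfy the critical-point equations.

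**Optimality conditions.** Gradient and Jacobian equations have been added to semidefinite hierarchies to obtain finite convergence [NDS06, Nie13], including on the sphere [CDN14]. Those results do not give approximation ratios at low degree. For quadratic programs over polyhedra, Yıldırım [Yil25] showed that first-order conditions do not improve a finite first-level reformulation-linearization bound. For graph problems, O'Donnell and Schramm [OS19] used long walks to let the Sherali–Adams hierarchy exploit eigenvalue bounds. Our upper bound is similar in spirit.

### 1.2 The relaxation and the main theorems

Throughout, $q$ is even, $r\ge1$, and $dr\le q\le n$. A *test* is a polynomial of degree at most $q$ that is nonnegative on the sphere. Given a family $\mathcal G$ of tests, consider the linear functionals $\mathcal L:\mathbb R[x]_{\le q}\to\mathbb R$ such that $\mathcal L(1)=1$, $\mathcal L(g)\ge0$ for $g\in\mathcal G$, and
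$$\mathcal L\big((x_1^2+\dots+x_n^2-1)f\big)=0\qquad(\deg f\le q-2), \tag{S}$$
$$\mathcal L\big((x_i\partial_jP-x_j\partial_iP)f\big)=0\qquad(i,j\in[n],\ \deg f\le q-d). \tag{C}$$
Omitting (C) gives the feasible region of [Gho26]. For $P\ne0$ define
$$\operatorname{gap}_{q,r,\mathcal G}(P)=\frac{\sup_{\mathcal L}|\mathcal L(P^r)|^{1/r}}{\|P\|_\infty},\qquad \Gamma(n,r)=\Big(\frac nr\Big)^{d/2-1}n^{1/(2r)}.$$
Evaluation at a maximizer of $|P|$ is feasible, so the gap is at least one. For even $r$, all our results also hold without the absolute value.

Let $\mathcal B_q$ consist of the squares $(u\pm2^kv)^2$, where $u,v$ are monomials of degree at most $q/2$ and $k$ is an integer with $0\le k\le q\log_2n$. This discretizes the scaled diagonal dominance condition of Ahmadi and Majumdar [AM19]. For large $n$ we have $|\mathcal B_q|\le n^{2q}$.

**Theorem 1.1 (Upper bound).** *For every $d\ge2$ and every nonzero form $P$ of degree $d$,*
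$$\operatorname{gap}_{q,r,\mathcal B_q}(P)\le C_d\,\Gamma(n,r).$$

**Theorem 1.2 (Worst-case lower bound).** *Fix $d\ge3$ and $\kappa>0$. There are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and all $q,r$ as above. For every family $\mathcal G$ of at most $n^{\kappa q}$ tests, some harmonic form $P$ of degree $d$ satisfies*
$$\operatorname{gap}_{q,r,\mathcal G}(P)\ge c^{\,q/r}\,\frac{\Gamma(n,r)}{(\log n)^d}.$$

**Theorem 1.3 (Random harmonics).** *In the setting of Theorem 1.2, suppose also that $q\le n^{1/4}/\log n$. Let $P$ be a uniformly random degree-$d$ spherical harmonic of unit $L^2$ norm, independent of $\mathcal G$. With probability at least $1-n^{-q}$,*
$$\operatorname{gap}_{q,r,\mathcal G}(P)\ge\max\{c^{\,q/r},\,c\,q^{-d}\}\,\frac{\Gamma(n,r)}{(\log n)^d}.$$

### 1.3 Comparison with the LP and SDP bounds

**The largest power.** For $d\ge3$ and $r=q/d$, the best gap attainable with $n^{O(q)}$ prescribed tests is
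$$(n/q)^{d/2-1}\,n^{d/(2q)}$$
up to a factor $O((\log n)^d)$, throughout the range $q\le n$. Once $q\ge\log n$, the upper bound has the order of (1). By (2), reaching that order without (C) takes $\exp(\Omega(n))$ tests. With (C), at $q=\Theta(\log n)$, it takes $n^{O(\log n)}$. We match the guarantee (1), and do not claim to match the SoS value on each instance.

**Power versus degree.** For $d\ge3$ and fixed $q$, the optimal exponent of $n$ is exactly
$$\frac d2-1+\frac1{2r}.$$
For quartics and moments of degree eight, it is $5/4$ with the objective $P^2$ and the equations (C). It returns to $3/2$ if we drop (C), and also if we keep (C) but use the objective $P$. By Theorem 1.3, the objective $P$ has gap at least $n^{(d-1)/2-o(1)}$ for every $q=n^{o(1)}$.

### 1.4 Proof overview

For $P=x^\top Ax$, a critical point satisfies $Ax=Px$, so $P^r=x^\top A^rx$ there. Squares of binomials certify a Frobenius norm bound, and $\|A^r\|_F^{1/r}\le n^{1/(2r)}\|A\|_{\rm op}$. Theorem 1.1 applies this argument to the Hessian of $P$.

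The lower bounds require exact solutions of (S) and (C) with small moments and a large objective value. We start from the origin, which solves $\nabla P(x)=\lambda x$ for every $\lambda$ but is not on the sphere. We then repair the sphere equation two degrees at a time. This is possible if multiplication by $x_1^2+\dots+x_n^2$ is bounded below modulo the critical-point equations. We deduce that bound from positivity of a matrix of commutators, which holds for a random harmonic up to degree $\Omega(n)$.

After a random rotation, the resulting functional is small on every prescribed test. We add it to a base functional that satisfies (S) and (C) and leaves slack in all the tests. For Theorem 1.3, the same construction supplies the base. For Theorem 1.2, the form depends on only half the directions, and the base is a probability measure on the other half.

**Organization.** Section 2 collects standard tools. Section 3 proves Theorem 1.1, and Section 4 proves Theorems 1.2 and 1.3. Appendix A contains the random matrix estimates.

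## 2 Preliminaries

**Notation.** Let $\mathcal P_m$ be the space of forms of degree $m$, and let $T_f$ be the symmetric coefficient tensor of $f\in\mathcal P_m$. For $I\in[n]^k$ put $x^I=x_{i_1}\cdots x_{i_k}$, and define $\partial_I$ likewise. We write $|z|$ for Euclidean or Hermitian length, and set
$$\omega=x_1^2+\dots+x_n^2,\qquad G=\frac{\nabla P}{d},\qquad H=\frac{\nabla^2P}{d(d-1)}.$$
Thus $Hx=G$, $x^\top G=P$, and $\partial_iG_j=(d-1)H_{ij}$.

The norm $\|\cdot\|_p$ refers to uniform probability measure $\sigma$ on a sphere, and $\mu_g=\int g\,d\sigma$. The degree-$j$ harmonic component $\Pi_jg$ is regarded as an element of $\mathcal P_j$. Since $\omega-1$ divides $g-\sum_j\Pi_jg$, every functional satisfying (S) has
$$\mathcal L(g)=\sum_{j=0}^q\mathcal L(\Pi_jg). \tag{3}$$

### 2.1 The Fischer inner product

Let $\langle f,g\rangle=\mathbb E\,f(Z)\overline{g(Z)}$, where $Z$ is a standard complex Gaussian vector. An unadorned norm $\|f\|$ of a polynomial refers to this inner product. For a tuple of polynomials, we add the squared norms.

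Different degrees are orthogonal, and $\|f\|^2=m!\,\|T_f\|_F^2$ on $\mathcal P_m$. We identify a real polynomial $f$ with the operator of multiplication by $f$, whose adjoint is $f^*=f(\partial)$. On $\mathcal P_m$,
$$\sum_ix_i\partial_i=m,\qquad\sum_i\partial_ix_i=n+m,\qquad[\Delta,\omega]=2n+4m. \tag{4}$$
Hence, for $f\in\mathcal P_m$ and $Y\in\mathcal P_m^n$,
$$\|\nabla f\|^2=m\|f\|^2,\qquad\|\operatorname{div}Y\|^2\le(n+m)\|Y\|^2,\qquad\|\omega f\|^2\ge2n\|f\|^2. \tag{5}$$
A form $h$ is harmonic exactly when $T_h$ is trace-free. If it has degree $j\le n$, then by [DX13, Theorem 1.8],
$$\|h\|^2=n(n+2)\cdots(n+2j-2)\,\|h\|_2^2\le(3n)^j\|h\|_2^2. \tag{6}$$
For a linear functional $\mathcal M$, let $\|\mathcal M\|_{(j)}$ denote its norm on $(\mathcal P_j,\|\cdot\|)$.

### 2.2 Hypercontractivity and random rotations

For $p\ge2$, the $L^p$ norm of a polynomial of degree $j$ in Gaussian variables is at most $(p-1)^{j/2}$ times its $L^2$ norm. Separating the radius gives the same inequality for forms on a sphere. The first part of the next lemma is the estimate used in [Gho26].

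**Lemma 2.1 (Nonnegative tests).** *An even test $g$ satisfies $\|g\|_2\le3^q\mu_g$. Every test satisfies*
$$\|g\|_2\le2\cdot3^q\mu_g,\qquad\|\Pi_jg\|_2\le18\,q^{j/2}\mu_g.$$

*Proof.* An even test agrees on the sphere with a form of degree $q$. The first claim follows from $\|g\|_2\le\|g\|_1^{1/3}\|g\|_4^{2/3}$ and $\|g\|_4\le3^{q/2}\|g\|_2$. A general test is at most twice its even part. Finally, by Hölder's inequality and interpolation,
$$\|\Pi_jg\|_2^2\le\|g\|_{q/(q-1)}\|\Pi_jg\|_q\le\mu_g^{1-2/q}\|g\|_2^{2/q}\,q^{j/2}\|\Pi_jg\|_2,$$
and $(2\cdot3^q)^{2/q}\le18$. ∎

The next proof compares Haar and Gaussian matrices through the polar decomposition, as in Marcus and Pisier [MP81]. The choice of moment order follows [Gho26, Lemma 4.1].

**Lemma 2.2 (Random rotations).** *Let $n\ge3$, let $h$ be harmonic of degree $1\le j\le n$, and let $s\ge j$. For a fixed functional $\mathcal M$ and a Haar-random $O\in\mathrm O(n)$, with probability at least $1-e^{-s}$,*
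$$|\mathcal M(h\circ O)|\le(50s)^{j/2}\,\|\mathcal M\|_{(j)}\,\|h\|_2.$$

*Proof.* On harmonics of degree $j$, write $\mathcal M(f)=\langle A,T_f\rangle_F$. Here $A$ is symmetric and trace-free, and $\|A\|_F\le\sqrt{j!}\,\|\mathcal M\|_{(j)}$. The variable of interest has the law of $\zeta=\langle A,O^{\otimes j}T_h\rangle_F$.

Write a standard Gaussian $n\times n$ matrix as $\Xi=OS$, with $S=(\Xi^\top\Xi)^{1/2}$ independent of $O$. Harmonics of one degree form an irreducible representation [DX13, Theorem 7.2]. So the compression of $\mathbb E S^{\otimes j}$ to trace-free symmetric tensors is a scalar $\gamma_j$. Evaluating it at $w^{\otimes j}$, where $w=(1,\mathrm i,0,\dots,0)/\sqrt2$, gives
$$\gamma_j=\mathbb E(w^*Sw)^j\ge(\mathbb E\operatorname{tr}S/n)^j\ge(n/3)^{j/2}.$$
The last step uses Hölder's inequality with $\mathbb E\operatorname{tr}S^2=n^2$ and $\mathbb E\operatorname{tr}S^4\le3n^3$.

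Put $\zeta'=\langle A,\Xi^{\otimes j}T_h\rangle_F$, so that $\mathbb E[\zeta'\mid O]=\gamma_j\zeta$. In Wick's formula for $\mathbb E\zeta'^2$, a pair inside one factor produces a trace and vanishes. By (6),
$$\mathbb E\zeta'^2=j!\,\|A\|_F^2\|T_h\|_F^2\le(3n)^j\|A\|_F^2\|h\|_2^2.$$
Jensen's inequality and hypercontractivity now give
$$(\mathbb E|\zeta|^p)^{1/p}\le(9pj)^{j/2}\|\mathcal M\|_{(j)}\|h\|_2\qquad(p\ge2).$$
Take $p=2s/j$ and apply Markov's inequality at $e^{j/2}$ times this bound, noting that $18e<50$. ∎

## 3 The upper bound

Let $Q_k=x^\top H^kx$. This is a form of degree $k(d-2)+2$, and $Q_1=P$.

**Lemma 3.1 (Degree reduction).** *If $\mathcal L$ satisfies (S) and (C), then $\mathcal L(P^r)=\mathcal L(Q_r)$.*

*Proof.* Since $G=Hx$ and $H$ is symmetric,
$$\omega\,Q_{k+1}-P\,Q_k=\sum_{i,j}x_i\,(H^kx)_j\,(x_iG_j-x_jG_i).$$
For $1\le k<r$, multiply this identity by $P^{r-k-1}$. The resulting degree is $dr-2k+2\le q$. Hence $\mathcal L(P^{r-k}Q_k)=\mathcal L(P^{r-k-1}Q_{k+1})$, and we chain these equalities. ∎

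**Lemma 3.2 (A Frobenius bound).** *Suppose that $\mathcal L(1)=1$, that $\mathcal L$ satisfies (S), and that $\mathcal L\ge0$ on $\mathcal B_q$. Then $|\mathcal L(f)|\le3\|T_f\|_F$ for every form $f$ of degree $m\le q$.*

*Proof.* For $k\le q/2$, the numbers $\mathcal L((x^I)^2)$ with $I\in[n]^k$ are nonnegative and sum to one. Put $a_I=\mathcal L((x^I)^2)+n^{-q/2}$, so that $\sum_{I\in[n]^k}a_I\le2$.

Suppose $a_I\ge a_J$, and choose a power of two $t$ with $t\le\sqrt{a_I/a_J}<2t$. Then $1\le t\le n^q$, and the tests $(x^I\pm tx^J)^2$ give
$$2|\mathcal L(x^Ix^J)|\le a_I/t+t\,a_J\le\tfrac52\sqrt{a_Ia_J}.$$
Thus $\mathcal L(x^Ix^J)^2\le2a_Ia_J$ for all $I,J$. Summing over tuples of lengths $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$ gives $\|\mathcal L(x^{\otimes m})\|_F^2\le8$. Apply Cauchy–Schwarz. ∎

**Proof of Theorem 1.1.** Put $D=r(d-2)$ and $m=D+2$. By Banach's theorem [Ban38], the real multilinear norm of $T_P$ is $\|P\|_\infty$. Splitting the arguments into real and imaginary parts bounds its complex multilinear norm by $\Lambda=2^{d/2}\|P\|_\infty$.

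Giving each occurrence of $x$ in $x^\top H^rx$ its own variable produces an $m$-linear form of complex norm at most $\Lambda^r$. Therefore $|\nabla Q_r(z)|\le m\Lambda^r|z|^{m-1}$ on $\mathbb C^n$. By (5),
$$m\cdot m!\,\|T_{Q_r}\|_F^2=\mathbb E|\nabla Q_r(Z)|^2\le m^2\Lambda^{2r}\,n(n+1)\cdots(n+m-2).$$
It follows that
$$\|T_{Q_r}\|_F^2\le\Lambda^{2r}\binom{n+D}{D+1}\le\Lambda^{2r}\,n\binom{n+D}{D}\le\Lambda^{2r}\,n\,(2en/r)^{D}.$$
The last step uses that either $D=0$ or $r\le D\le n$. Combine this with Lemmas 3.1 and 3.2 and take $r$th roots. ∎

## 4 Lower bounds with the critical-point equations

From now on $d\ge3$ is fixed, $n$ is large, and $D=r(d-2)$. Let $T$ be a standard Gaussian element, for the Frobenius norm, of the space of real symmetric trace-free tensors of order $d$. Set
$$P(x)=\sqrt{2d}\;n^{-(d-1)/2}\,\langle T,x^{\otimes d}\rangle_F. \tag{7}$$
Up to a positive scalar, which does not affect the gap, this is the random harmonic of Theorem 1.3.

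### 4.1 The main lemma

**Lemma 4.1 (Small solutions of the equations).** *There are $c_0,C_0,\theta_0>0$, depending only on $d$, such that the following holds with probability at least $1-e^{-c_0n}$. We have $\|P\|_\infty\le C_0n^{1-d/2}$. Whenever $dr\le q\le c_0n$, there are functionals $\mathcal M_0,\mathcal M_1,\mathcal M_2$ satisfying (S) and (C) such that:*

1. *$\mathcal M_0(1)=1$, $\mathcal M_0(P^r)=0$, $\mathcal M_0$ vanishes in odd degrees, and $\|\mathcal M_0\|_{(2l)}\le n^{-l/2}$.*
2. *$\mathcal M_1(P^r)=\mathcal M_2(P^r)=\theta_0^r$. Both vanish on $\mathcal P_j$ unless $j=D+2l$ with $l\ge1$, and*
$$\|\mathcal M_1\|_{(D+2l)}\le n^{-l/2},\qquad\|\mathcal M_2\|_{(D+2l)}\le e^q(qn)^{-l/2}.$$

The restriction $l\ge1$ is responsible for the factor $n^{1/(2r)}$ in the lower bounds. Randomness enters the lemma only through the following estimates, which are proved in Appendix A.

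**Proposition 4.2.** *There are $c_0\in(0,1)$ and $C_0$, depending only on $d$, such that the following holds with probability at least $1-e^{-c_0n}$. We have $\|P\|_\infty\le C_0n^{1-d/2}$, and for all $m\le c_0n$ and $Y\in\mathcal P_m^n$,*
$$\sum_{i,j}\langle Y_i,[G_i^*,G_j]Y_j\rangle\ge\|Y\|^2, \tag{8}$$
$$\|HY\|\le C_0\|Y\|, \tag{9}$$
$$\Big\|\sum_{j,k}H_{jk}\,\partial_kY_j\Big\|\le\frac{\sqrt n}{10d}\,\|Y\|. \tag{10}$$

We assume this event in the next two subsections.

### 4.2 Multiplication modulo the critical-point equations

Adjoin a variable $\lambda$. Extend the inner product to $\mathbb R[x,\lambda]$ by $\langle f\lambda^a,g\lambda^b\rangle=\delta_{ab}\langle f,g\rangle$. Then $\lambda^*\lambda=1$, and $\lambda\lambda^*$ is an orthogonal projection.

Give each $x_i$ weight $1$ and give $\lambda$ weight $d-2$. The weight spaces are finite-dimensional and mutually orthogonal. For $\theta\ge0$, define
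$$R_0=\frac{\omega}{\sqrt{2n}},\qquad R_i=G_i-\theta\lambda x_i\quad(1\le i\le n).$$
These have weights $2$ and $d-1$, respectively.

**Lemma 4.3 (Positive commutators).** *There is $\theta_0=\theta_0(d)>0$ such that, for $0\le\theta\le\theta_0$ and all $Y_0,\dots,Y_n\in\mathbb R[x,\lambda]$ of degree at most $c_0n$ in $x$,*
$$\sum_{i,j=0}^n\langle Y_i,[R_i^*,R_j]Y_j\rangle\ge\frac12\sum_{i=0}^n\|Y_i\|^2.$$

*Proof.* Write $Y=(Y_1,\dots,Y_n)$. The operators in (8)–(10) are homogeneous in $x$ and do not involve $\lambda$, so those estimates apply to $Y$.

By (4), the term $i=j=0$ is at least $\|Y_0\|^2$. For $i,j\ge1$,
$$[R_i^*,R_j]=[G_i^*,G_j]-(d-1)\theta\big(\lambda H_{ij}^*+\lambda^*H_{ij}\big)+\theta^2\big(\delta_{ij}\lambda\lambda^*+(1-\lambda\lambda^*)\,\partial_ix_j\big).$$
The last bracket contributes $\|\lambda^*Y\|^2+\|(1-\lambda\lambda^*)\sum_jx_jY_j\|^2\ge0$. By (8) and (9), the terms with $i,j\ge1$ therefore sum to at least $(1-2dC_0\theta)\|Y\|^2$.

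Each $G_j$ is harmonic, so
$$[R_0^*,R_j]=\frac2{\sqrt{2n}}\Big((d-1)\sum_kH_{jk}\partial_k-\theta\lambda\partial_j\Big).$$
By (10) and (5), $\|\sum_{j\ge1}[R_0^*,R_j]Y_j\|\le(\sqrt2/10+2\theta)\|Y\|$. If $\theta\le1/20$, the terms with exactly one index equal to zero thus sum to at least $-\frac14(\|Y_0\|^2+\|Y\|^2)$. Take $\theta_0=\min\{1/20,\,1/(8dC_0)\}$. ∎

Let $\mathcal I$ be the ideal generated by $R_1,\dots,R_n$. Let $\mathcal K_m$ be the space of polynomials of weight $m$ orthogonal to $\mathcal I$. Equivalently, these are the polynomials of weight $m$ killed by $R_1^*,\dots,R_n^*$.

Define $V:\mathcal K_m\to\mathcal K_{m+2}$ to be multiplication by $R_0$ followed by orthogonal projection. The operators $R_0^*,\dots,R_n^*$ commute, so $V^*$ is the restriction of $R_0^*$. The next argument adapts the Bochner–Kodaira method for $L^2$ estimates; compare [Hör65].

**Lemma 4.4 (Growth).** *Let $0\le\theta\le\theta_0$, $f\in\mathcal K_m$, and $m+2l\le c_0n$. Then*
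$$\|V^lf\|^2\ge2^{-l}\,l!\,\|f\|^2.$$
*Consequently there is $X\in\mathcal K_{m+2l}$ with $(R_0^*)^lX=f$ and $\|X\|^2\le2^l\|f\|^2/l!$.*

*Proof.* We first show that, for $f\in\mathcal K_m$ with $m\le c_0n$,
$$\|Vf\|^2\ge\|V^*f\|^2+\tfrac12\|f\|^2. \tag{11}$$
The weight-$(m+2)$ part of $\mathcal I$ is the range of $\sum_{i\ge1}R_iR_i^*$ on that weight space. Hence $Vf=\sum_{i=0}^nR_iY_i$, where $Y_0=f$ and $Y_i=R_i^*u$ for $i\ge1$, with $u$ of weight $m+2$. Every $Y_i$ has weight at most $m$. Expanding the square gives
$$\|Vf\|^2=\sum_{i,j=0}^n\langle R_j^*Y_i,R_i^*Y_j\rangle+\sum_{i,j=0}^n\langle Y_i,[R_i^*,R_j]Y_j\rangle.$$
In the first sum, the term $i=j=0$ is $\|V^*f\|^2$. A term with exactly one zero index vanishes, because $R_i^*f=0$ for $i\ge1$. A term with $i,j\ge1$ equals $\|R_i^*R_j^*u\|^2$. Lemma 4.3 now gives (11).

For $f\ne0$, put $f_k=V^kf$ and $t_k=\|f_k\|^2/\|f_{k-1}\|^2$. Since $\langle V^*f_k,f_{k-1}\rangle=\|f_k\|^2$, Cauchy–Schwarz gives $\|V^*f_k\|^2\ge t_k\|f_k\|^2$. By (11), $t_1\ge\frac12$ and $t_{k+1}\ge t_k+\frac12$. Thus $t_k\ge k/2$, which proves the first claim. For the second, take $X=V^l\big((V^l)^*V^l\big)^{-1}f$. ∎

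### 4.3 Proof of the main lemma

Take $\theta=\theta_0$ and $L=\lfloor(q-D)/2\rfloor$, so that $L\ge r$. The polynomial $X_0=\lambda^r$ does not involve $x$, so it lies in $\mathcal K_D$.

Suppose we have $X_l\in\mathcal K_{D+2l}$ with $R_0^*X_l=X_{l-1}$ for $1\le l\le L$. Define
$$\mathcal M(f)=(2n)^{-l/2}\langle X_l,f\rangle\qquad(f\in\mathcal P_{D+2l},\ 0\le l\le L),$$
and let $\mathcal M$ vanish in all other degrees. It also vanishes on $\mathcal P_D$, since $\lambda^r$ is orthogonal to $\mathbb R[x]$.

*The equations.* Let $f$ be a form of degree at most $q-2$. If $f\in\mathcal P_{D+2l}$ with $l\ge0$, then $\mathcal M(\omega f)=\mathcal M(f)$ because $R_0^*X_{l+1}=X_l$. In the other degrees both sides vanish. This proves (S). The identity
$$x_iG_j-x_jG_i=x_iR_j-x_jR_i\in\mathcal I$$
proves (C).

*The objective.* Since $P-\theta_0\lambda\omega=\sum_{i\ge1}x_iR_i\in\mathcal I$,
$$\mathcal M(P^r)=(2n)^{-r/2}\,\theta_0^r\,\langle X_r,\omega^r\lambda^r\rangle=\theta_0^r\langle X_0,\lambda^r\rangle=\theta_0^r.$$

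*The norms.* We have $\|\mathcal M\|_{(D+2l)}\le(2n)^{-l/2}\|X_l\|$. To obtain $\mathcal M_1$, apply Lemma 4.4 one step at a time. This gives $\|X_l\|^2\le2^l$.

To obtain $\mathcal M_2$, apply Lemma 4.4 once to find $X_L$ with $\|X_L\|^2\le(2e/L)^L$, and put $X_l=(R_0^*)^{L-l}X_L$. By (5), $R_0^*=\Delta/\sqrt{2n}$ has norm at most $\sqrt q$ in degrees up to $q$. Hence
$$\|X_l\|^2\le q^{-l}(2eq/L)^L\le q^{-l}e^{2q}.$$

Finally, repeat the construction of $\mathcal M_1$ with $\theta=0$ and $X_0=1$, and with $D$ replaced by $0$. This gives $\mathcal M_0$. Now $\mathcal M_0(1)=1$, and $\mathcal M_0(P^r)=0$ because $P\in\mathcal I$. ∎

### 4.4 Tests on a random subspace

For Theorem 1.2 we need a single subspace on which no test is too small. Klartag and Regev [KR11] studied restrictions of nonnegative functions to random subspaces. Here we can afford to lose $2^{O(q)}$, but we need an exponentially small failure probability. The proof follows the usual argument that a Bessel process of high dimension stays away from zero.

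**Lemma 4.5.** *Let $80q\le k\le n$, and let $\Xi$ be a standard Gaussian $n\times k$ matrix. Let $\nu_\Xi$ be the law of $\Xi y/|\Xi y|$ when $y\in\mathbb S^{k-1}$ has density proportional to $|\Xi y|^q$. For each test $g$, with probability at least $1-2e^{-k/40}$,*
$$\int g\,d\nu_\Xi\ge(9e)^{-q}\mu_g.$$

*Proof.* Both $\nu_\Xi$ and $\sigma$ are symmetric, so we may replace $g$ by its even part, written as a form of degree $q$. We may also assume $\mu_g>0$.

Let $\Xi_t$ be a matrix Brownian motion with $\Xi_1=\Xi$, and put $g_t=e^{(1-t)\Delta/2}g$. For $y\in\mathbb S^{k-1}$ define
$$M_t(y)=g_t(\Xi_ty),\qquad\phi_i(y)=(\partial_ig_t)(\Xi_ty).$$
Put $F_t=\|M_t\|_2^2$ and $\Phi_t=\sum_i\|\phi_i\|_2^2$. The function $M_0$ is constant and equals the Gaussian mean of $g$, so $F_0^{1/2}\ge n^{q/2}\mu_g$. Itô's formula gives $dM_t=\sum_{i,a}y_a\phi_i\,d\Xi_{ia}$, and hence
$$dF_t=2\sum_{i,a}\Big(\int y_aM_t\phi_i\,d\sigma\Big)d\Xi_{ia}+\Phi_t\,dt.$$

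The function $M_t$ is the restriction of a form of degree $q$. For a unit vector $v$, Hölder's inequality and hypercontractivity give
$$\|(v^\top y)M_t\|_2^2\le\|v^\top y\|_{2q+2}^2\,\|M_t\|_{2+2/q}^2\le\frac{2q+1}{k}\,e^2F_t\le\frac{20q}{k}F_t.$$
By Cauchy–Schwarz and maximization over $v$, this implies
$$\sum_a\Big(\int y_aM_t\phi_i\,d\sigma\Big)^2\le\frac{20q}{k}F_t\|\phi_i\|_2^2.$$
So the quadratic variation of $F_t$ grows at rate at most $(80q/k)F_t\Phi_t$. For $p=k/(80q)\ge1$, the drift of $F_t^{-p}$ is at most
$$p\,F_t^{-p-1}\Phi_t\big(-1+40q(p+1)/k\big)\le0.$$
Stop the process when $F_t$ first reaches $e^{-2q}F_0$. The stopped process $F_t^{-p}$ is a bounded supermartingale, so stopping occurs with probability at most $e^{-2qp}=e^{-k/40}$.

Outside this event, Lemma 2.1 on $\mathbb S^{k-1}$ gives
$$\int g(\Xi y)\,d\sigma(y)\ge3^{-q}F_1^{1/2}\ge(3e)^{-q}n^{q/2}\mu_g.$$
Also $\|\Xi\|_{\rm op}\le3\sqrt n$ except with probability $e^{-n/2}$. Dividing by $\int|\Xi y|^q\,d\sigma\le3^qn^{q/2}$ proves the lemma. ∎

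### 4.5 Proofs of the lower bounds

Put $s=(\kappa+2)q\log n$. For $O\in\mathrm O(n)$ define
$$P^O(x)=P(O^\top x),\qquad\mathcal M^O(f)=\mathcal M(f\circ O).$$
If $\mathcal M$ satisfies (S) and (C) for $P$, then $\mathcal M^O$ satisfies them for $P^O$, with the same objective value.

Fix up to three functionals. By Lemma 2.2 and a union bound, except with probability $3qn^{-2q}$ over $O$, each of them satisfies
$$|\mathcal M^O(\Pi_jg)|\le(50s)^{j/2}\,\|\mathcal M\|_{(j)}\,\|\Pi_jg\|_2\qquad(g\in\mathcal G,\ 1\le j\le q). \tag{12}$$
Below, $c$ and $C$ depend only on $d$ and $\kappa$, and may change from line to line.

**Proof of Theorem 1.2.** Put $n'=\lfloor n/2\rfloor$ and $k=n-n'$.

First suppose $(50s)^2>qn'$. Then $q\ge cn/\log^2n\ge\log n$, so
$$\Gamma(n,r)=(n/q)^{d/2-1}(q/r)^{d/2-1}n^{1/(2r)}\le C^{q/r}(\log n)^{d-2}.$$
In this case the theorem follows from $\operatorname{gap}\ge1$.

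Now suppose $(50s)^2\le qn'$. For large $n$, this implies $q\le c_0n'$, $80q\le k$, and $s\le k/40$.

Apply Lemma 4.1 in dimension $n'$ to obtain $P$ and $\mathcal M_2$. Regard $P$ as a harmonic form on $\mathbb R^n$. Extend $\mathcal M_2$ by first setting the last $k$ variables to zero. This preserves (S), (C), and the norm bounds.

Draw $\Xi$ as in Lemma 4.5. Then draw $O$ uniformly among the orthogonal matrices whose last $k$ columns span the image of $\Xi$. The matrix $O$ is Haar distributed. Both $P^O$ and its gradient vanish on the image of $\Xi$. Hence integration against $\nu_\Xi$ satisfies (S) and (C) for $P^O$, with objective value zero.

With positive probability, (12) holds for $\mathcal M_2$ and Lemma 4.5 holds for every $g\in\mathcal G$. Fix such an outcome. By (3) and Lemma 2.1,
$$|\mathcal M_2^O(g)|\le2(3e)^q(50s)^{D/2}\sum_{l=1}^{q}\Big(\frac{50s}{\sqrt{qn'}}\Big)^l\mu_g\le\frac{C^q\,s^{D/2+1}}{\sqrt n}\,\mu_g. \tag{13}$$
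Set $\alpha=(9eC)^{-q}s^{-D/2-1}\sqrt n$. Since $\mathcal M_2^O(1)=0$, the functional
$$\mathcal L(f)=\int f\,d\nu_\Xi+\alpha\,\mathcal M_2^O(f)$$
is feasible for $P^O$. Its objective value is $\alpha\theta_0^r$. As $\|P^O\|_\infty\le Cn^{1-d/2}$, we obtain
$$\operatorname{gap}_{q,r,\mathcal G}(P^O)\ge c^{\,q/r}\Big(\frac ns\Big)^{d/2-1}\Big(\frac{\sqrt n}{s}\Big)^{1/r}. \tag{14}$$
Finally, $s^{d/2-1+1/r}\le C^{q/r}r^{d/2-1}(\log n)^{d/2}$, which proves the theorem. ∎

**Proof of Theorem 1.3.** Apply Lemma 4.1 in dimension $n$, and draw $O$ independently. Then $P^O$ has the same law as $P$. Except with probability $e^{-c_0n}+3qn^{-2q}\le n^{-q}$, the lemma holds and all three functionals satisfy (12).

The assumption on $q$ gives $\rho:=50qs/\sqrt n\le1/40$ for large $n$. By (3), (12), and the last bound of Lemma 2.1, every $g\in\mathcal G$ satisfies
$$|\mathcal M_0^O(g)-\mu_g|\le18\mu_g\sum_{l\ge1}\rho^l\le\frac{\mu_g}2,\qquad|\mathcal M_1^O(g)|\le\frac{19\,(50qs)^{D/2+1}}{\sqrt n}\,\mu_g.$$
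In particular, $\mathcal M_0^O(g)\ge\mu_g/2$.

Estimate (13) holds with $n$ in place of $n'$. So $\mathcal M_0^O+\alpha\mathcal M_2^O$ is feasible for the same $\alpha$ as before. This gives (14), and hence the bound with $c^{\,q/r}$.

Similarly, $\mathcal M_0^O+\alpha'\mathcal M_1^O$ is feasible for $\alpha'=\sqrt n\,(50qs)^{-D/2-1}/38$. This gives
$$\operatorname{gap}_{q,r,\mathcal G}(P^O)\ge\frac{c\,n^{d/2-1+1/(2r)}}{(qs)^{d/2}}\ge\frac{c\,\Gamma(n,r)}{(q\log n)^d}.\qquad∎$$

### 4.6 Future directions

**Logarithms and the random model.** We have not optimized the dependence on the number of tests. Without (C), it is known up to constants for fixed $q$ [Gho26]. We also do not know whether Theorem 1.3 extends to all $q\le n$. Its restriction on $q$ comes from the base functional $\mathcal M_0$.

**Second-order conditions.** The Hessian at a maximizer satisfies inequalities that are again linear in $P$. Our lower bounds do not cover them, and it is open whether they change the exponent.

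## References

- [AM19] A. A. Ahmadi and A. Majumdar. DSOS and SDSOS optimization: more tractable alternatives to sum of squares and semidefinite optimization. *SIAM J. Appl. Algebra Geom.* 3, 2019.
- [Ban38] S. Banach. Über homogene Polynome in $(L^2)$. *Studia Math.* 7, 1938.
- [BGGLT17] V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee and M. Tulsiani. Weak decoupling, polynomial folds, and approximate optimization over the sphere. FOCS 2017; arXiv:1611.05998.
- [CDN14] C.-F. Cui, Y.-H. Dai and J. Nie. All real eigenvalues of symmetric tensors. *SIAM J. Matrix Anal. Appl.* 35, 2014.
- [DX13] F. Dai and Y. Xu. Spherical harmonics. arXiv:1304.2585, 2013.
- [Gho26] M. Ghosh. Random harmonics and LP integrality gaps for polynomial optimization on the sphere. arXiv:2611.08836. Statement numbers refer to the version of December 30, 2026.
- [HLZ10] S. He, Z. Li and S. Zhang. Approximation algorithms for homogeneous polynomial optimization with quadratic constraints. *Math. Program.* 125, 2010.
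- [Hör65] L. Hörmander. $L^2$ estimates and existence theorems for the $\bar\partial$ operator. *Acta Math.* 113, 1965.
- [HT99] U. Haagerup and S. Thorbjørnsen. Random matrices and K-theory for exact $C^*$-algebras. *Doc. Math.* 4, 341–450, 1999.
- [JWX26] F. G. Jeronimo, P. Wu and H. Xu. An argmax principle for sum-of-squares relaxations on the sphere. arXiv:2608.02594, 2026.
- [KR11] B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC 2011.
- [MP81] M. B. Marcus and G. Pisier. *Random Fourier Series with Applications to Harmonic Analysis.* Princeton University Press, 1981.
- [NDS06] J. Nie, J. Demmel and B. Sturmfels. Minimizing polynomials via sum of squares over the gradient ideal. *Math. Program.* 106, 2006.
- [Nie13] J. Nie. An exact Jacobian SDP relaxation for polynomial optimization. *Math. Program.* 137, 2013.
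- [OS19] R. O'Donnell and T. Schramm. Sherali–Adams strikes back. CCC 2019; arXiv:1812.09967.
- [So11] A. M.-C. So. Deterministic approximation algorithms for sphere constrained homogeneous polynomial optimization problems. *Math. Program.* 129, 2011.
- [Yil25] E. A. Yıldırım. Relaxations of KKT conditions do not strengthen finite RLT and SDP-RLT bounds for nonconvex quadratic programs. arXiv:2506.09892, 2025.

## Appendix A. Proof of the random harmonic estimates

We use the following result, stated as the "Key Estimates" in the introduction of [HT99].

**Theorem A.1 (Haagerup–Thorbjørnsen).** *Let $a_J$ be finitely many operators between two Hilbert spaces. Let $U_J$ be independent $n\times n$ matrices with independent circular complex Gaussian entries of variance $1/n$. Put $S=\sum_JU_J\otimes a_J$. Let $b\ge1$ and $0\le t\le n/(2b)$.*

1. *If $\|\sum a_J^*a_J\|\le b$ and $\|\sum a_Ja_J^*\|\le1$, then*
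$$\mathbb E\,e^{tS^*S}\preceq\exp\big((\sqrt b+1)^2t+(b+1)^2t^2/n\big)\,\mathrm{Id}.$$
2. *If $\sum a_J^*a_J=b\,\mathrm{Id}$ and $\sum a_Ja_J^*=\mathrm{Id}$, then*
$$\mathbb E\,e^{-tS^*S}\preceq\exp\big(-(\sqrt b-1)^2t+(b+1)^2t^2/n\big)\,\mathrm{Id}.$$

**Proof of Proposition 4.2.** Choose $\varepsilon\in(0,1)$ small in terms of $d$. Then choose $\delta>0$ small in terms of $\varepsilon$ and $d$, and take $n$ large. Fix $m\le\delta n$. We may assume
$$m+d\le2\delta n,\qquad N:=\dim\mathcal P_m^n\le n(2e/\delta)^{\delta n}\le e^{\varepsilon^2n/200}.$$
Each failure probability below is $e^{-\Omega_d(n)}$, so a union bound over $m$ will finish the proof. We complexify the polynomial spaces when applying Theorem A.1.

Let $W$ be a tensor of order $d$ whose entries have independent standard Gaussian real and imaginary parts. Realize $T$ as the orthogonal projection of $\operatorname{Re}W$ onto the symmetric trace-free tensors. Then $W-T$ is centered and independent of $T$.

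*Step 1: the supremum.* For a unit vector $x$, the variable $\langle T,x^{\otimes d}\rangle_F$ is Gaussian with variance at most one. By Banach's theorem, a form $f$ of degree $d$ is $d\|f\|_\infty$-Lipschitz on the unit ball. So its maximum modulus on a $1/(2d)$-net is at least $\|f\|_\infty/2$. A union bound over a net of size $(1+4d)^n$, followed by the scaling (7), gives $\|P\|_\infty\le C_dn^{1-d/2}$ except with probability $e^{-n}$.

*Step 2: concentration of multiplication operators.* Let $1\le k\le d-1$ and $u=d-1-k$. For a tensor $A$ of order $d$ and $Y\in\mathcal P_m^n$, define
$$(S_k(A)Y)_I=\sum_{j\in[n],\,J\in[n]^u}A_{I,j,J}\,x^JY_j\qquad(I\in[n]^k).$$
Write $I=(i,I')$. Then $S_k(W)$ is the sum over $I',J$ of the Gaussian matrices $(W_{i,I',j,J})_{i,j}$ tensored with the operators $a_{I',J}:f\mapsto e_{I'}\otimes x^Jf$. By (4), $\sum a^*a=b_1\mathrm{Id}$ and $\sum aa^*=b_2\mathrm{Id}$, where
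$$b_1=n^{k-1}\prod_{t=0}^{u-1}(n+m+t)\le(2n)^{d-2},\qquad b_2=\prod_{t=1}^u(m+t).$$
Since $k-1+u=d-2\ge1$, we have $b:=b_1/b_2\ge1/(2\delta)$.

The operator $\Sigma=S_k(W)^*S_k(W)/(2nb_1)$ has mean $\mathrm{Id}$. Theorem A.1 with $t=\tau/b$ gives
$$\mathbb E\,e^{\tau\|\Sigma-\mathrm{Id}\|_{\rm op}}\le\sum_\pm\mathbb E\operatorname{tr}e^{\pm\tau(\Sigma-\mathrm{Id})}\le2N\exp\big(3\tau/\sqrt b+4\tau^2/n\big)\qquad(0\le\tau\le n/2).$$
By Jensen's inequality, the same bound holds for
$$\mathbb E[\Sigma-\mathrm{Id}\mid T]=\frac{S_k(T)^*S_k(T)-\mathbb E\,S_k(T)^*S_k(T)}{2nb_1}.$$
We may assume $3/\sqrt b\le\varepsilon/2$. Taking $\tau=\varepsilon n/16$ shows that, except with probability $2Ne^{-\varepsilon^2n/64}$,
$$\big\|S_k(T)^*S_k(T)-\mathbb E\,S_k(T)^*S_k(T)\big\|_{\rm op}\le\varepsilon(2n)^{d-1}. \tag{15}$$
Also $\mathbb E\,S_1(T)^*S_1(T)\preceq\mathbb E\,S_1(W)^*S_1(W)\preceq(2n)^{d-1}\mathrm{Id}$. Since $HY=S_1(T_P)Y$, this proves (9).

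*Step 3: the commutator.* For a real symmetric tensor $A$, put $A_i=\sum_JA_{i,J}x^J$ and
$$\mathcal C_A(Y)=\sum_{i,j}\langle Y_i,[A_i^*,A_j]Y_j\rangle.$$
For real polynomials $f,g$, we have the reordering identity
$$g\,f^*=\sum_{k\ge0}\frac{(-1)^k}{k!}\sum_{I\in[n]^k}(\partial_If)^*(\partial_Ig).$$
It follows by comparing coefficients in $e^{w\cdot x}e^{v\cdot\partial}=e^{-v\cdot w}e^{v\cdot\partial}e^{w\cdot x}$. Applying it to $A_i$ and $A_j$ gives
$$\mathcal C_A(Y)=\sum_{k=1}^{d-1}(-1)^{k+1}k!\binom{d-1}{k}^2\|S_k(A)Y\|^2. \tag{16}$$
By (15), uniformly in $Y$,
$$|\mathcal C_T(Y)-\mathbb E\,\mathcal C_T(Y)|\le C_d\,\varepsilon\,n^{d-1}\|Y\|^2.$$

To estimate the mean, first consider $A=\operatorname{Sym}\operatorname{Re}W$, whose covariance is the symmetrization projection. We use
$$\mathcal C_A(Y)=\Big\|\sum_iA_iY_i\Big\|^2-\sum_{i,j}\langle A_j^*Y_i,A_i^*Y_j\rangle.$$
For the first term,
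$$\mathbb E\Big\|\sum_iA_iY_i\Big\|^2=\mathbb E\big\|\operatorname{Sym}\big(Y(Z)\otimes Z^{\otimes(d-1)}\big)\big\|_F^2\ge\frac1d\,\mathbb E\,|Y(Z)|^2|Z|^{2d-2}\ge\frac{n^{d-1}}d\|Y\|^2.$$
For the second, separate the permutations that fix the first tensor index from the rest. By (5) and $d\ge3$,
$$\mathbb E\sum_{i,j}\langle A_j^*Y_i,A_i^*Y_j\rangle=\frac1d\sum_{J\in[n]^{d-1}}\|\partial_JY\|^2+\frac{d-1}d\sum_{J\in[n]^{d-2}}\|\partial_J\operatorname{div}Y\|^2\le2\delta\,n^{d-1}\|Y\|^2.$$

Now write $A=T+T'$. The tensor $T'$ is independent of $T$ and is standard Gaussian in the space $\{T_{\omega f}:f\in\mathcal P_{d-2}\}$. Thus $\mathbb E\,\mathcal C_T=\mathbb E\,\mathcal C_A-\mathbb E\,\mathcal C_{T'}$.

Let $v=v_1\otimes\dots\otimes v_d$ be a complex product tensor. The pairing of $T_{\omega f}$ with $v$ is an average of terms in which two factors are paired with each other and the rest are paired with $T_f$. Using (5),
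$$|\langle T_{\omega f},v\rangle_F|\le\|T_f\|_F\|v\|_F\le\frac d{\sqrt{2n}}\,\|T_{\omega f}\|_F\|v\|_F.$$
Therefore $\mathbb E|\langle T',v\rangle_F|^2\le d^2\|v\|_F^2/(2n)$. Take $v=e_I\otimes Y(Z)\otimes Z^{\otimes u}$, sum over $I\in[n]^k$, and average over $Z$. This gives $\mathbb E\|S_k(T')Y\|^2\le d^2b_1\|Y\|^2/2$. By (16), $|\mathbb E\,\mathcal C_{T'}(Y)|\le C_dn^{d-2}\|Y\|^2$.

Combining these estimates,
$$\mathcal C_T(Y)\ge\Big(\frac1d-2\delta-\frac{C_d}n-C_d\varepsilon\Big)n^{d-1}\|Y\|^2\ge\frac{n^{d-1}}{2d}\|Y\|^2.$$
After the scaling (7), this is (8).

*Step 4: the mixed term.* Estimate (10) is trivial for $m=0$. For $m\ge1$, define
$$E(A)Y=\sum_{j,k\in[n],\,J\in[n]^{d-2}}A_{j,k,J}\,x^J\partial_kY_j.$$
By (4), the operators $a_{k,J}=x^J\partial_k:\mathcal P_m\to\mathcal P_{m+d-3}$ satisfy
$$\sum a^*a=m\prod_{t=0}^{d-3}(n+m-1+t)\,\mathrm{Id},\qquad\sum aa^*=(n+m-1)\prod_{t=0}^{d-3}(m+t)\,\mathrm{Id}.$$
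Both scalars are at most $\gamma=\delta(2n)^{d-1}$.

Complete each row $(W_{j,k,J})_j$ to an $n\times n$ Gaussian matrix, using fresh independent entries. Then $E(W)/\sqrt{2n\gamma}$ is a block row of an operator $S$ to which Theorem A.1(1) applies with $b=1$. Taking $t=n/2$ and using Jensen's inequality,
$$\mathbb E\exp\Big(\frac{\|E(T)\|_{\rm op}^2}{4\gamma}\Big)\le\mathbb E\exp\Big(\frac{\|E(W)\|_{\rm op}^2}{4\gamma}\Big)\le Ne^{3n}.$$
So $\|E(T)\|_{\rm op}^2\le20n\gamma$, except with probability $Ne^{-2n}$. After the scaling (7), the squared norm is at most $20d\,2^d\delta n$. For small $\delta$, this proves (10). ∎
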